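# FAIRNESS COMPOSITION WITHOUT DUALITY THEOREMS: A LEAST-SQUARES PROOF OF THE EXACT GAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agents that pass separate demographic-parity audits can be combined into a system that fails one. A recent theorem identifies the largest possible system gap with a penalized affine-approximation error, and its proof invokes strong duality for linear programs. We prove the full theorem, including unequal tolerances and attainment of both extrema, by minimizing one sum of squares. At the minimum, the equation "gradient equals zero" is itself the local audit. The only analytic facts needed are that a continuous function attains its extrema on a compact set and that a derivative vanishes at an interior minimum. We also obtain the exact gap of every voting threshold from division with remainder, independently of the main theorem.

## 1 INTRODUCTION

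If a decision rule is close to an affine function of the agents' votes, then equal approval rates for each agent force nearly equal approval rates for the system. This is the triangle inequality. The difficulty lies in the converse: when no good affine approximation exists, one must produce two populations that pass every local audit and are treated differently.

Two agents show where such populations come from. Take the rule $h(z)=z_1z_2$ and a budget $0\le\rho<1/2$, and ask that the residual $r(z)=h(z)-(z_1+z_2)/2$ satisfy $r(x)-r(y)\le\rho$ for all $x,y$. Four of these inequalities fail, all by the same amount: those with $x\in\{00,11\}$ and $y\in\{01,10\}$. Choose a failed inequality at random, and let its $x$ and $y$ be the votes in the two groups. Each agent then approves half of each group, while the system approves half of one group and none of the other.

Anonymous (2026, Theorem 1) determined the worst-case gap of every rule by applying strong duality to a linear program over pairs of distributions. We show that the sampling procedure above is enough, provided the affine function is fitted by least squares.

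- **The characterization from one derivative.** Choose the slopes to minimize the sum of squared violations, and sample each inequality in proportion to its violation. The resulting populations automatically pass the audit. This proves Theorem 1 with no separation, minimax, or Farkas-type theorem and no limiting argument.
- **Thresholds from one division.** Up to complementation, a threshold rule is the integer quotient of the vote count by the threshold. The range of the remainder gives the sharp bound (Theorem 2).

## 2 Related Work

**Composition and approximation.** Dwork & Ilvento (2019) showed that fairness need not survive composition. Both theorems below, and the extension to joint moments, are due to Anonymous (2026); our contribution concerns their proofs. At zero tolerance, Theorem 1 is the degree-one case of the duality between bounded indistinguishability and approximate degree (Bogdanov et al., 2016), which also rests on linear programming. Wu & Yang (2016, Appendix E) give a short proof of the analogue for polynomials on an interval. The triangle-inequality direction is standard in this literature. We take the centering step and the extremal laws for thresholds from Anonymous (2026).

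**Least squares for linear inequalities.** Using a least-squares residual as a certificate of infeasibility is an established idea, and we borrow it. Han (1980) studied least-squares solutions of linear inequalities, and Dax (1997) used a least-squares problem to prove Farkas' lemma. Closest in method are Contesse et al. (2017), who minimize squared violations and derive theorems of the alternative. For a general system, existence of a minimizer needs its own argument, because the objective need not grow at infinity. What we add is a choice of inequalities, indexed by two vote vectors and a corner of the tolerance box, for which growth is immediate and the normalized residual is already an admissible pair of populations.

## 3 Setting and Exact Gaps

Let $Q=\{0,1\}^m$ be the set of vote vectors of $m\ge1$ agents. A coordinator is a function $h:Q\to[0,1]$ giving the probability of approval. For laws $P_0,P_1$ on $Q$, one for each group, and a function $f:Q\to\mathbb R$, write

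$$D_f=\mathbb E_{P_1}f-\mathbb E_{P_0}f,\qquad \operatorname{osc}f=\max f-\min f .$$

Both expectations lie between $\min f$ and $\max f$, so $|D_f|\le\operatorname{osc}f$.

**Definition 1** (Admissible pairs and their largest gap). Fix $\boldsymbol\varepsilon\in[0,1]^m$. The pair $(P_0,P_1)$ is *admissible* if $|D_{z_i}|\le\varepsilon_i$ for each $i$. Let $\mathcal V_{\boldsymbol\varepsilon}(h)$ be the supremum of $|D_h|$ over admissible pairs.

**Theorem 1** (The gap as an approximation error; Anonymous, 2026). *Every coordinator $h$ and every $\boldsymbol\varepsilon\in[0,1]^m$ satisfy*

$$
\begin{aligned}
\mathcal V_{\boldsymbol\varepsilon}(h)&=\min_{b\in\mathbb R^m}\Big\{\operatorname{osc}(h-b^\top z)+\sum_i\varepsilon_i|b_i|\Big\}\\
&=\min_{a\in\mathbb R,\,b\in\mathbb R^m}\Big\{2\|h-a-b^\top z\|_\infty+\sum_i\varepsilon_i|b_i|\Big\}.
\end{aligned}\tag{1}
$$

*The supremum and the minima are attained. In particular, $\mathcal V_0(h)$ is twice the uniform distance from $h$ to the affine functions, and it vanishes exactly when $h$ is affine.*

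**Proof sketch.** Put $V=\mathcal V_{\boldsymbol\varepsilon}(h)$. The first expression in braces is at least $V$ by the triangle inequality. It equals the maximum of

$$L_b(x,y,s)=h(x)-h(y)-b^\top(x-y-s)$$

over $x,y\in Q$ and $s_i=\pm\varepsilon_i$. Let $b$ minimize $\sum(L_b-V)_+^2$, where $t_+=\max\{t,0\}$. If some $L_b$ exceeds $V$, draw $(X,Y,S)$ with probability proportional to the excess. The vanishing gradient says that $\mathbb EX-\mathbb EY=\mathbb ES$. Hence the laws of $Y$ and $X$ are admissible and have gap $\mathbb EL_b>V$, which is impossible. Appendix A supplies every step.

**Theorem 2** (The gap of a threshold; Anonymous, 2026). *Let $h_k(z)=\mathbf 1\{\sum_i z_i\ge k\}$ with $1\le k\le m$, and put $K=\max\{k,m-k+1\}$. For each $\varepsilon\in[0,1]$,*

$$\boxed{\;\mathcal V_{\varepsilon\mathbf 1}(h_k)=\min\Big\{1,\ \frac{K-1+m\varepsilon}{K}\Big\},\;}\tag{2}$$

*and deterministic agents that do not observe the group attain this value.*

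Taking $K=m$ gives $\mathcal V_0=1-1/m$ for OR and AND. Taking $K=(m+1)/2$ gives $\mathcal V_0=(m-1)/(m+1)$ for odd majority. For every $k$, the gap equals one once $\varepsilon\ge1/m$.

**Proof sketch.** Complementing the votes reduces to $k=K$. The vote count is then $Kh_k$ plus a remainder between $0$ and $K-1$. Across groups, the mean count moves by at most $m\varepsilon$ and the mean remainder by at most $K-1$. These are the two terms in the numerator of (2). Appendix B gives the details and the extremal laws.

**Audits of joint moments.** The proof of Theorem 1 uses the cube only to see that the sum of squares has a minimizer. Appendix C checks this point for arbitrary audited features on a finite set, which recovers the moment version of the theorem as well.

## 4 Discussion and Limitations

The original proof writes a primal program, forms its dual, eliminates the multipliers, and cites strong duality for equality and attainment. The hard direction is contained in that citation. A self-contained version must add a proof of duality, for instance through elimination, pivoting, or closedness of finitely generated cones and separation. A direct supporting-hyperplane argument must likewise construct the hyperplane and show that it is not vertical. Appendix A replaces these steps with a one-line growth bound and one differentiation, and it obtains equality and an optimal slope together. We know of no shorter proof from comparable prerequisites.

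The argument is a least-squares proof of a particular duality statement, and we claim no new duality principle. Its sum has up to $8^m$ terms, so the linear program of Anonymous (2026) remains the more compact formulation for computation.

## A Proof of the Affine Characterization

*Proof of Theorem 1.* Write $V=\mathcal V_{\boldsymbol\varepsilon}(h)\in[0,1]$ and $F(b)=\operatorname{osc}(h-b^\top z)+\sum_i\varepsilon_i|b_i|$. For every admissible pair and every $b$,

$$|D_h|\le|D_{h-b^\top z}|+\sum_i|b_i|\,|D_{z_i}|\le F(b).$$

Thus $V\le F(b)$ for all $b$. It suffices, for the first equality in (1), to find one $b$ with $F(b)\le V$.

**The sum of squares.** Let $(x,y,s)$ range over the finite set $Q\times Q\times\prod_i\{-\varepsilon_i,\varepsilon_i\}$, and define

$$L_b(x,y,s)=h(x)-h(y)-b^\top(x-y-s),\qquad \Phi(b)=\sum_{x,y,s}\big(L_b(x,y,s)-V\big)_+^2 .$$

Maximizing over $x$, $y$, and $s$ separately shows that $\max L_b=F(b)$. Since $\operatorname{osc}(b^\top z)=\|b\|_1$ and $\operatorname{osc}h\le1$, we have $F(b)\ge\|b\|_1-1$. So the continuous function $\Phi$ tends to infinity as $\|b\|_1\to\infty$, and it has a minimizer $b$. The function $t\mapsto t_+^2$ has derivative $2t_+$ everywhere, so $\nabla\Phi(b)=0$ reads

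$$\sum_{x,y,s}\big(L_b(x,y,s)-V\big)_+\,(x-y-s)=0.\tag{3}$$

**The gradient is the audit.** Suppose that $F(b)>V$. Then the weights $(L_b-V)_+$ are not all zero, and we may draw $(X,Y,S)$ with probability proportional to them. Every triple that can be drawn has $L_b>V$. Equation (3) becomes

$$\mathbb EX-\mathbb EY=\mathbb ES.\tag{4}$$

Because $|S_i|=\varepsilon_i$, the laws $P_0$ of $Y$ and $P_1$ of $X$ form an admissible pair. Therefore

$$V<\mathbb E\,L_b(X,Y,S)\overset{(4)}{=}\mathbb Eh(X)-\mathbb Eh(Y)\le V,$$

a contradiction. Hence $F(b)=V$, which proves the first equality in (1) and attainment of its minimum.

**The remaining assertions.** For any $f:Q\to\mathbb R$, we have $2\|f-a\|_\infty\ge\operatorname{osc}f$, with equality at $a=(\max f+\min f)/2$. Taking $f=h-b^\top z$ gives the second equality in (1), with attainment. The admissible pairs form a nonempty compact set on which $|D_h|$ is continuous, so the supremum is attained too. At $\boldsymbol\varepsilon=0$, equation (1) reads $\mathcal V_0(h)=2\min_{a,b}\|h-a-b^\top z\|_\infty$, which is zero exactly when $h$ is affine. □

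## B Threshold Bounds by Division with Remainder

*Proof of Theorem 2.* Replacing $z$ by $\mathbf 1-z$ in both groups preserves admissibility, and $h_k(\mathbf 1-z)=1-h_{m-k+1}(z)$. The rules $h_k$ and $h_{m-k+1}$ therefore have the same attainable absolute gaps. So we may assume $k=K$, which means $m\le2k-1$. Let $v$ be the right side of (2).

**Upper bound.** The count $N=\sum_iz_i$ lies in $\{0,\dots,2k-1\}$, so

$$N=k\,h_k+R\qquad\text{with }0\le R\le k-1 .$$

Every admissible pair thus satisfies $k|D_{h_k}|\le|D_N|+|D_R|\le m\varepsilon+k-1$. Together with $|D_{h_k}|\le1$, this gives $|D_{h_k}|\le v$.

**Extremal laws.** Let $U_j$ denote the uniform law on $\{z:N=j\}$. Following Anonymous (2026), set

$$P_0=U_{k-1},\qquad P_1=v\,U_k+(1-v)\,U_0 .$$

Then $D_{h_k}=v$, and the pair is admissible because

$$D_{z_i}=\frac{vk-(k-1)}{m}=\min\{1/m,\ \varepsilon\}\qquad\text{for every }i.$$

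Any pair of laws on $Q$ is realized by deterministic agents that do not observe the group: give each subject in group $a$ an evidence vector with law $P_a$, and let agent $i$ report its $i$th coordinate. □

## C Arbitrary Audited Moments

**Proposition 1** (General features; Anonymous, 2026, Equation 9). *Let $\mathcal X$ be a nonempty finite set, $h:\mathcal X\to[0,1]$, $\phi:\mathcal X\to\mathbb R^q$, and $\eta\in[0,\infty)^q$. Over pairs of laws on $\mathcal X$ with $|D_{\phi_j}|\le\eta_j$ for all $j$,*

$$\max|D_h|=\min_{a,b}\Big\{2\|h-a-b^\top\phi\|_\infty+\sum_j\eta_j|b_j|\Big\},$$

*and both extrema are attained.*

*Proof.* In Appendix A, replace $Q$ by $\mathcal X$, $b^\top z$ by $b^\top\phi$, $\boldsymbol\varepsilon$ by $\eta$, and $x-y-s$ by $u=\phi(x)-\phi(y)-s$. Only the existence of a minimizer of $\Phi$ needs a new check.

Let $W$ be the span of the vectors $u$. The function $\Phi$ depends only on the orthogonal projection of $b$ onto $W$, and $\|b\|:=\max_u|b^\top u|$ is a norm on $W$. The map $(x,y,s)\mapsto(y,x,-s)$ sends $u$ to $-u$, so $\max L_b\ge\|b\|-1$. Hence $\Phi$ has a minimizer on $W$, and this point also minimizes $\Phi$ on $\mathbb R^q$. The rest of the proof is unchanged. □
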